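# Sharp dimension-free bounds for truncating the fixed point constraints of a strongly monotone equilibrium problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a real Hilbert space, consider a $\nu$-strongly monotone equilibrium problem over the common fixed points of countably many nonexpansive mappings. Assume that the bifunction is convex in its second variable, has the usual semicontinuity properties, and satisfies $|\Psi(x,y)|\le M\|x-y\|$. We keep the best $n$ mappings, solve the resulting problem exactly, and measure the largest distance from its solution to a discarded fixed point set. We prove that the worst-case value of this distance is $(\pi/2+o(1))M/(\nu\log n)$. For the subclass of mixed variational inequalities with an $\Upsilon$-Lipschitz operator, $\Upsilon>\nu$, its exact order is $n^{-\arcsin(\nu/\Upsilon)/\pi}$. Thus the dimension-free Helly rate $n^{-1/2}$, which holds for minimization problems, fails for every ratio $\Upsilon/\nu>1$. Both lower bounds come from affine variational inequalities on simplices that satisfy all hypotheses of the bilevel convergence theorems of He et al. We give applications to constraint generation and to randomly sampled constraints.

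**MSC:** 47J20; 47H09; 52A35; 90C33

**Keywords:** Monotone bilevel equilibrium problem; Countable family of nonexpansive mappings; Dimension-free Helly theorem; Outer approximation; Lower bound

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space, let $C\subset\mathcal H$ be nonempty, closed and convex, and let $\Psi:C\times C\to\mathbb R$ vanish on the diagonal. For $K\subset C$, the equilibrium problem $\mathrm{EP}(K,\Psi)$ asks for $x\in K$ with $\Psi(x,y)\ge0$ for all $y\in K$. The bifunction is $\nu$-strongly monotone if $\Psi(x,y)+\Psi(y,x)\le-\nu\|x-y\|^2$.

In 2019, Anh and An [2] studied the bilevel problem in which $K$ is determined by a second equilibrium problem and one fixed point constraint. In 2021, He et al. [1] treated the feasible set
$$\Omega=\Omega_0\cap\bigcap_{j\ge1}\operatorname{Fix}(T_j).$$
Here the $T_j$ are nonexpansive, and $\Omega_0$ is the common solution set of a monotone equilibrium problem, a system of variational inequalities, and an asymptotically nonexpansive fixed point problem. They proved that two subgradient extragradient rules converge strongly to the solution of $\mathrm{EP}(\Omega,\Psi)$ [1, Theorems 3.1 and 3.2].

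Besides strong monotonicity and weak continuity, they impose two conditions on $\Psi$. Condition $(\Psi_2)$ is of Lipschitz type, with a constant $\Upsilon$. It holds for $\Psi(x,y)=\langle Fx,y-x\rangle$ when $F$ is $\Upsilon$-Lipschitz. Condition $(\Psi_3)$ is
$$\limsup_{y\to x}\frac{|\Psi(x,y)|}{\|y-x\|}<\infty\qquad\forall x\in C.\tag{1.1}$$

Iteration $k$ of these rules evaluates all of $T_1,\dots,T_k$, so the cost per iteration is unbounded. A natural improvement is to run them on $n$ well-chosen mappings, so that the limit satisfies the other constraints within a tolerance $\varepsilon$. We ask how large $n$ must be.

For a finite family in $\mathbb R^d$, Helly's theorem shows that $d$ constraints determine the solution. Paccagnan and Campi [7] used bounds of this kind for sampled variational inequalities. Burachik et al. [6] proved convergence of outer approximations by finite subfamilies.

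On the other hand, Adiprasito et al. [3] proved a Helly theorem without dimension: if every $n$ members of a finite family of convex sets meet in the unit ball, some point is within $n^{-1/2}$ of every member. See also [4] for core-sets and [5] for Banach spaces. The underlying greedy argument gives $n=O(\varepsilon^{-2})$ in our question when the upper level minimizes a strongly convex Lipschitz function. It relies on the increase of the optimal value, which has no counterpart for a general equilibrium problem.

In this paper we assume that the upper limit in (1.1) is at most $M$ at every point, together with standard convexity and semicontinuity. We show that the worst-case number of constraints needed is
$$\exp\Big(\big(\tfrac\pi2+o(1)\big)\frac{M}{\nu\varepsilon}\Big)\qquad(\varepsilon\to0).$$
For mixed variational inequalities in this class with a fixed Lipschitz constant $\Upsilon>\nu$, the number has exact order $\varepsilon^{-\pi/\arcsin(\nu/\Upsilon)}$. The lower bounds hold for every choice of the subfamily.

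## 2 Preliminaries

Let $\nu,M>0$. A *$(\nu,M)$-problem* $\mathcal P$ consists of $C$, $\Psi$, and an at most countable family of closed convex sets $K_j\subset C$ with nonempty intersection, such that:

(A1) $\Psi$ is $\nu$-strongly monotone, $\Psi(\cdot,y)$ is upper semicontinuous, and $\Psi(x,\cdot)$ is convex and lower semicontinuous;

(A2) $|\Psi(x,y)|\le M\|x-y\|$ for all $x,y\in C$.

Under (A1), condition (A2) is equivalent to the bound $M$ in (1.1). Indeed, convexity turns that bound into $\Psi(x,y)\ge-M\|x-y\|$, and monotonicity gives the other inequality. The constraints of [1] are covered by replacing $C$ with $\Omega_0$ and taking $K_j=\Omega_0\cap\operatorname{Fix}(T_j)$.

These conditions imply $\operatorname{diam}C\le2M/\nu$. Under (A1), $\mathrm{EP}(K,\Psi)$ has a unique solution for every nonempty bounded closed convex $K\subset C$ (see [12]). Let $x_I$ be the solution on $C\cap\bigcap_{j\in I}K_j$, and put
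$$e_n(\mathcal P)=\inf_{|I|\le n}\ \sup_j\ \operatorname{dist}(x_I,K_j),\qquad E_n(\nu,M)=\sup_{\mathcal P}e_n(\mathcal P).$$
The last supremum runs over all $(\nu,M)$-problems in all Hilbert spaces.

We call $\mathcal P$ *$\Upsilon$-Lipschitz* if
$$\Psi(x,y)=\langle Fx,y-x\rangle+\varphi(y)-\varphi(x)$$
with $F:C\to\mathcal H$ being $\Upsilon$-Lipschitz. The supremum over this subclass is denoted by $E_n(\nu,M,\Upsilon)$. We call $\mathcal P$ *affine* if $C$ is a finite-dimensional simplex and $\Psi(x,y)=\langle Fx,y-x\rangle$, with $F$ affine and $\|F\|\le M$ on $C$.

**Remark 2.1.** Every affine problem satisfies the hypotheses of [1, Theorems 3.1 and 3.2]. In the notation of [1], take $T_j=P_{K_j}$, padded with identities, together with $T=P_C$, $B_1=B_2=0$ and $\Phi=0$. Condition $(\Psi_2)$ holds with $\bar\Psi_1(x,y)=Fx-Fy$ and $\hat\psi_1(x,y)=x-y$.

Put $\lambda=M/\nu$. Replacing the sets by $C/\lambda$, $K_j/\lambda$ and the bifunction by $\Psi(\lambda x,\lambda y)/(\nu\lambda^2)$ gives a $(1,1)$-problem, which we call *normalized*. This divides distances by $\lambda$ and replaces $\Upsilon$ by $\Upsilon/\nu$. In a normalized problem, $\operatorname{diam}C\le2$.

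**Definition 2.1.** Let $\varepsilon>0$. Points $x_0,\dots,x_{N-1}\in C$ form an *$\varepsilon$-chain of length $N$* if, for every $t$,
$$\Psi(x_t,y)\ge0\quad\forall y\in\operatorname{conv}\{x_s:s\ge t\},\qquad \|x_t-y\|\ge\varepsilon\quad\forall y\in Q_t:=\operatorname{conv}\{x_s:s>t\}.$$

**Lemma 2.1.** *Let $j_1,j_2,\dots$ be any indices and let $z_k=x_{\{j_1,\dots,j_k\}}$, $k\ge0$. Any finitely many of the points $z_k$ with $\operatorname{dist}(z_k,K_{j_{k+1}})\ge\varepsilon$, taken in order, form an $\varepsilon$-chain. In particular, if $e_n(\mathcal P)>\varepsilon$, there is an $\varepsilon$-chain of length $n+1$.*

*Proof.* All points after $z_k$ lie in the convex feasible set defining $z_k$ and in the convex set $K_{j_{k+1}}$. For the last assertion, successively choose $j_{k+1}$ with $\operatorname{dist}(z_k,K_{j_{k+1}})>\varepsilon$ for $k=0,\dots,n$. □

**Lemma 2.2.** *For an $\varepsilon$-chain of length $N\ge2$ in a normalized problem, there are vectors $f_t$ such that*
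$$\|f_t\|\le1,\qquad\langle f_s-f_t,x_s-x_t\rangle\ge\|x_s-x_t\|^2,\qquad\langle f_t,x_s-x_t\rangle\ge0\quad(s\ge t).$$

*Proof.* Let $P$ be the convex hull of the chain. For $z$ in the relative interior $\operatorname{ri}P$, choose a subgradient $A(z)$ of $\Psi(z,\cdot)|_P$ at $z$, parallel to the affine hull of $P$. Then
$$\langle A(z),y-z\rangle\le\Psi(z,y)\qquad\forall y\in P.$$
Hence $\|A(z)\|\le1$ and $A$ is $1$-strongly monotone.

Let $S_t$ be the nonempty compact set of cluster values of $A(z)$ as $z\to x_t$ in $\operatorname{ri}P$. The first two assertions hold for any choice of $f_t\in\operatorname{conv}S_t$.

Fix $y\in Q_t$, and let $y_\lambda=x_t+\lambda(y-x_t)$ with $0<\lambda<1$. For $z\in\operatorname{ri}P$,
$$\langle A(z),z-x_t\rangle\ge-\Psi(z,x_t)\ge\Psi(x_t,z).$$
As $z\to y_\lambda$, the lower limit of the right side is at least $\Psi(x_t,y_\lambda)\ge0$. Since $A$ is bounded, some $z$ within $\lambda$ of $y_\lambda$ satisfies $\langle A(z),y-x_t\rangle\ge-\lambda$.

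Letting $\lambda\to0$ gives $f\in S_t$ with $\langle f,y-x_t\rangle\ge0$. The minimax theorem on $\operatorname{conv}S_t\times Q_t$ provides one $f_t$ that works for all $y\in Q_t$. For $t=N-1$, any choice works. □

Extend a chain to an $N$-periodic function on $\mathbb R$ by setting $x(t)=x_{\lfloor t\rfloor}$ on $[0,N)$. Write $\operatorname{Av}$ for the mean over a period, and let $\hat x(\xi)=\operatorname{Av}\,x(t)e^{-it\xi}$ in the complexification of $\mathcal H$. All sums over $\xi$ run through $(2\pi/N)\mathbb Z\setminus\{0\}$.

**Lemma 2.3.** *In the setting of Lemma 2.2, put $a_\xi=\|\hat x(\xi)\|$. Then $\sum a_\xi^2\le2$, and there are $b_\xi\ge0$ with $\sum b_\xi^2\le1$ such that, for all $\tau>0$,*
$$\sum_\xi\frac{\xi^2}{\tau^2+\xi^2}a_\xi^2\le\sum_\xi\frac{\tau|\xi|}{\tau^2+\xi^2}a_\xi b_\xi+2\min\Big\{1,\frac1{N\tau}\Big\}.\tag{2.1}$$
*If the problem is $\Upsilon$-Lipschitz, (2.1) also holds with a possibly different square-summable sequence $b_\xi$ satisfying*
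$$\sum_\xi\frac{\xi^2}{\tau^2+\xi^2}b_\xi^2\le(\Upsilon^2-1)\sum_\xi\frac{\xi^2}{\tau^2+\xi^2}a_\xi^2\qquad\forall\tau>0.\tag{2.2}$$

*Proof.* The sum $\sum a_\xi^2$ is half the mean of $\|x(s)-x(t)\|^2$ over $s$ and $t$, so it is at most $2$.

Extend the vectors of Lemma 2.2 to a periodic step function $f$, and write $\Delta_rx(t)=x(t+r)-x(t)$ for $r>0$. The quantity $\langle f(t),\Delta_rx(t)\rangle$ is nonnegative for $0\le t<N-r$ and is always at least $-2$. Thus
$$\operatorname{Av}\langle f,\Delta_rx\rangle\ge-2\min\{1,r/N\}.\tag{2.3}$$
Periodicity gives
$$\operatorname{Av}\langle f(t),x(t+r)-x(t-r)\rangle=2\operatorname{Av}\langle f,\Delta_rx\rangle+\operatorname{Av}\langle\Delta_rf,\Delta_rx\rangle.$$
Therefore
$$\tfrac12\operatorname{Av}\|\Delta_rx\|^2\le\tfrac12\operatorname{Av}\langle f(t),x(t+r)-x(t-r)\rangle+2\min\{1,r/N\}.\tag{2.4}$$
Put $b_\xi=\|\hat f(\xi)\|$. By Parseval's identity, $\sum b_\xi^2\le1$ and (2.4) reads
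$$\sum_\xi(1-\cos r\xi)a_\xi^2\le\sum_\xi c_\xi\sin r\xi+2\min\{1,r/N\},$$
where $|c_\xi|\le a_\xi b_\xi$ and $c_\xi$ does not depend on $r$. Integrating against $\tau e^{-\tau r}\,dr$ proves (2.1).

In the Lipschitz case, take $f_t=Fx_t$ instead. The terms involving $\varphi$ have mean zero, so
$$\operatorname{Av}\langle f,\Delta_rx\rangle=\operatorname{Av}\Psi(x(t),x(t+r)).$$
Hence (2.3) and (2.4) remain valid. Since $\operatorname{Av}\langle x(t),x(t+r)-x(t-r)\rangle=0$, we may replace $f$ in (2.4) by $g=f-x$ and use $b_\xi=\|\hat g(\xi)\|$. Finally,
$$\|\Delta_rg\|^2=\|\Delta_rf\|^2-2\langle\Delta_rf,\Delta_rx\rangle+\|\Delta_rx\|^2\le(\Upsilon^2-1)\|\Delta_rx\|^2.$$
Averaging and integrating against $\tau e^{-\tau r}\,dr$ gives (2.2). □

The next lemma produces problems in which no constraint can be omitted.

**Lemma 2.4.** *Let $\varepsilon>0$, and let $y_0,\dots,y_N,f_0,\dots,f_N$ be vectors in a Hilbert space such that:*

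(a) *$\langle\sum\lambda_tf_t,\sum\lambda_ty_t\rangle\ge\|\sum\lambda_ty_t\|^2$ whenever $\sum\lambda_t=0$;*

(b) *$\langle f_t,y_s-y_t\rangle\ge\varepsilon^2$ whenever $s>t$.*

*Put $M=(\varepsilon^2+\max_t\|f_t\|^2)^{1/2}$. Then there are affine $(1,M)$-problems with $N$ constraints of each of the following kinds:*

(i) *$C$ has dimension $N$, the constraints are facets of $C$, and $e_{N-1}\ge\varepsilon$;*

(ii) *$\operatorname{dist}(x_I,K_j)\ge\varepsilon$ for every $I$ and every $j\notin I$.*

*If $\Upsilon\ge1$ and $\|\sum\lambda_tf_t\|\le\Upsilon\|\sum\lambda_ty_t\|$ whenever $\sum\lambda_t=0$, both problems are $\Upsilon$-Lipschitz.*

*Proof.* (i) Add new orthonormal coordinates $\mathbf e_0,\dots,\mathbf e_N$. The points $z_t=y_t\oplus\varepsilon\mathbf e_t$ are the vertices of a simplex $C$. Define the affine map $F$ by $Fz_t=f_t\oplus\varepsilon\mathbf e_t$. The hypotheses give $1$-strong monotonicity, the bound $\|F\|\le M$, and the Lipschitz assertion. By (b),
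$$\langle Fz_t,z_s-z_t\rangle=\langle f_t,y_s-y_t\rangle-\varepsilon^2\ge0\qquad(s>t).$$

For $0\le j<N$, let $K_j$ be the facet opposite $z_j$. All these facets contain $z_N$. If $t$ is the first index omitted from a proper subfamily $I$, its feasible set is a face whose vertex of smallest index is $z_t$. Thus $x_I=z_t$. The $\mathbf e_t$-coordinate equals $\varepsilon$ at $z_t$ and vanishes on $K_t$, so $\operatorname{dist}(x_I,K_t)\ge\varepsilon$.

(ii) Use orthonormal coordinates indexed by the sets $S\subset\{1,\dots,N\}$, and put
$$z_S=y_{|S|}\oplus\varepsilon\mathbf e_S,\qquad Fz_S=f_{|S|}\oplus\varepsilon\mathbf e_S,\qquad K_j=\operatorname{conv}\{z_S:j\in S\}.$$
On the simplex with vertices $z_S$, the affine map $F$ has the same bounds as before. The feasible set for $I$ is $\operatorname{conv}\{z_S:S\supset I\}$, so $x_I=z_I$. The $\mathbf e_I$-coordinate vanishes on $K_j$ for every $j\notin I$. □

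We shall apply this lemma to screw lines in the sense of von Neumann and Schoenberg [11]. Put
$$\rho(s)=\frac1{1+e^{2s}},\qquad\sigma(s)=e^s\rho(s)=\frac1{2\cosh s}.$$
Then $\int_{\mathbb R}\sigma=\pi/2$. For $0<\gamma<1/2$, Euler's integral gives
$$\int_{\mathbb R}e^{2\gamma s}\rho(s)\,ds=\frac\pi{2\sin\pi\gamma},\qquad\int_{\mathbb R}e^{2\gamma s}\sigma(s)\,ds=\frac\pi{2\cos\pi\gamma}.\tag{2.5}$$

For a bounded interval $J$, regard $L^2(J\times(0,\infty),e^{-\eta}du\,d\eta;\mathbb C)$ as a real Hilbert space, and let
$$h_t(u,\eta)=\exp(it\eta e^{-u}).$$
Let $p,q$ be bounded measurable real functions of $u$. Then $\|ph_t\|^2=\int_Jp^2$ and $\langle iqh_t,ph_t\rangle=0$. For $r>0$ and $v=\log r$, integration in $\eta$ gives
$$\begin{aligned}\langle ph_t,ph_t-ph_{t+r}\rangle&=\int_Jp(u)^2\rho(u-v)\,du,\\ \langle iqh_t,ph_{t\pm r}\rangle&=\pm\int_Jp(u)q(u)\sigma(u-v)\,du.\end{aligned}\tag{2.6}$$

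## 3 Main results

**Theorem 3.1.** *As $n\to\infty$,*
$$E_n(\nu,M)=\Big(\frac\pi2+o(1)\Big)\frac{M}{\nu\log n}.$$
*The lower bound holds already for affine problems whose constraints are $n+1$ facets of an $(n+1)$-dimensional simplex.*

*Proof.* We may take $\nu=M=1$. Fix $\delta\in(0,1/4)$. Steps 1 and 2 concern an arbitrary $\varepsilon$-chain of length $N\ge2$. The terms $o(1)$ refer to $N\to\infty$ and do not depend on the chain. With the notation of Lemma 2.3, put
$$\Xi=\{\xi:|\xi|\ge N^{-\delta}\},\qquad Z=\Big(\sum_{\xi\in\Xi}a_\xi^2\Big)^{1/2}.$$

*Step 1.* We show that $\varepsilon\le Z+6N^{-\delta/2}$.

Let $\tau=N^{-\delta/2}$ and $\bar x(t)=\int_0^\infty\tau e^{-\tau r}x(t+r)\,dr$. By Parseval's identity,
$$\operatorname{Av}\|x-\bar x\|^2=\sum_\xi\frac{\xi^2}{\tau^2+\xi^2}a_\xi^2\le Z^2+2\tau^2.$$
For $t\in[0,N)$ and $1\le r<N-t$, the point $x(t+r)$ belongs to $Q_{\lfloor t\rfloor}$. The other values of $r$ have total weight $\mu(t)\le\tau+e^{-\tau(N-t)}$. Since $\varepsilon\le\operatorname{diam}C\le2$, it follows that
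$$\|x(t)-\bar x(t)\|\ge\varepsilon-2\mu(t).$$
Also $\operatorname{Av}\mu\le\tau+1/(N\tau)\le2\tau$. Hence $\varepsilon-4\tau\le Z+\sqrt2\,\tau$, as required.

*Step 2.* We show that
$$(1-\delta)(1-3\delta)Z\log N\le\beta_\delta+o(1),\qquad\beta_\delta:=\int_{\mathbb R}e^{\delta|s|}\sigma(s)\,ds.\tag{3.1}$$

Let $m(u)=e^{\delta u}$ for $u\le0$ and $m(u)=1+\delta u$ for $u\ge0$. This function is increasing, and $\log m$ is $\delta$-Lipschitz. Its primitive $G(u)=\int_{-\infty}^um$ equals $m/\delta$ for $u\le0$ and $(m^2+1)/(2\delta)$ for $u\ge0$. In both cases,
$$m\le\delta G,\qquad m^2\le2\delta G.\tag{3.2}$$

Put $U=(1-3\delta)\log N$. In (2.1), substitute $\tau=N^{\delta-1}e^u$, multiply by $m(u)$, and integrate over $u\le U$. Writing $|\xi|=N^{\delta-1}e^v$, we obtain
$$\sum_\xi A_\xi a_\xi^2\le\sum_\xi B_\xi a_\xi b_\xi+o(1),\tag{3.3}$$
where
$$A_\xi=\int_{-\infty}^Um(u)\rho(u-v)\,du,\qquad B_\xi=\int_{-\infty}^Um(u)\sigma(u-v)\,du.$$
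The error is at most $2\int_{\mathbb R}m(u)\min\{1,N^{-\delta}e^{-u}\}\,du$, which tends to zero by dominated convergence.

Let $w=\min\{v,U\}$. For $u\le w$ we have $\rho(u-v)\ge1-e^{2(u-w)}$. By (3.2),
$$A_\xi\ge G(w)-\frac{m(w)}2\ge(1-\delta)\frac{m(w)^2}{2\delta}.$$
For $u\le U$ we have $m(u)\le m(w)e^{\delta|u-v|}$, so $B_\xi\le\beta_\delta m(w)$. Consequently,
$$B_\xi a_\xi b_\xi-A_\xi a_\xi^2\le\frac{B_\xi^2}{4A_\xi}b_\xi^2\le\frac{\delta\beta_\delta^2}{2(1-\delta)}b_\xi^2.\tag{3.4}$$

If $\xi\in\Xi$, then $v\ge U+\delta\log N$. Using $m(U)\ge\delta U$ and $\sigma(s)\le e^s$, we get
$$A_\xi\ge\tfrac12(1-\delta)\delta U^2,\qquad B_\xi\le m(U)N^{-\delta}=o(1).$$
Apply these bounds on $\Xi$ and (3.4) off $\Xi$. Since $\sum a_\xi b_\xi\le\sqrt2$ and $\sum b_\xi^2\le1$, inequality (3.3) yields
$$\tfrac12(1-\delta)\delta U^2Z^2\le\frac{\delta\beta_\delta^2}{2(1-\delta)}+o(1).$$
This proves (3.1).

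As $\delta\to0$, $\beta_\delta\to\pi/2$. Steps 1 and 2 therefore show that every $\varepsilon$-chain of length $N$ in a normalized problem satisfies
$$\varepsilon\le\frac{\pi/2+o(1)}{\log N}.\tag{3.5}$$
Lemma 2.1 now gives the upper bound.

*Step 3.* We construct the examples. Put
$$L=\log N,\qquad J=[-\delta L,(1+\delta)L],\qquad\Lambda=|J|=(1+2\delta)L,$$
$$q=\Lambda^{-1/2},\qquad c=\frac{\pi q}2,\qquad p(u)=\frac c{\Lambda-u}.$$
Note that $\Lambda-u\ge\delta L$ on $J$. For $t=0,\dots,N$, define
$$y_t=ph_t,\qquad g_t=iqh_t,\qquad f_t=y_t+g_t.$$
By (2.6), the matrix $(\langle g_t,y_s\rangle)$ is antisymmetric, so Lemma 2.4(a) holds. Moreover,
$$\|f_t\|^2=1+\int_Jp^2=1+o(1).$$

Let $1\le r\le N$, so that $v=\log r\in[0,L]$. The interval $[v-\delta L,v+\delta L]$ lies in $J$. Since $p$ is convex, $\sigma$ is even, and $\sigma(s)\le e^{-|s|}$,
$$\int_Jq\,p(u)\sigma(u-v)\,du\ge q\,p(v)\Big(\frac\pi2-2N^{-\delta}\Big)\ge\frac{c^2}{\Lambda-v}-\frac{2c^2N^{-\delta}}{\delta L}.$$
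Since $\rho(s)\le\min\{1,e^{-2s}\}$, splitting the integral at $u=v$ gives
$$\int_Jp(u)^2\rho(u-v)\,du\le\frac{c^2}{\Lambda-v}-\frac{c^2}{(1+3\delta)L}+\frac{c^2}{2\delta^2L^2}.$$
The terms depending on $v$ cancel on subtraction. By (2.6), uniformly in $t$ and $r$,
$$\langle f_t,y_{t+r}-y_t\rangle\ge\frac{\pi^2(1-o(1))}{4(1+2\delta)(1+3\delta)L^2}.$$
Thus, for large $N$, Lemma 2.4(b) holds with
$$\varepsilon=\frac{\pi}{2(1+3\delta)\log N}.$$
Apply Lemma 2.4(i) with $N=n+1$. Its constant $M$ is $1+o(1)$, so normalization changes distances by a factor $1+o(1)$. Letting $\delta\to0$ completes the proof. □

We next fix the Lipschitz constant as well.

**Theorem 3.2.** *Let $\Upsilon>\nu$ and $\gamma=\frac1\pi\arcsin(\nu/\Upsilon)$. There are $c_1,c_2>0$, depending only on $\Upsilon/\nu$, such that*
$$c_1\frac M\nu n^{-\gamma}\le E_n(\nu,M,\Upsilon)\le c_2\frac M\nu n^{-\gamma}\qquad\forall n\ge1.$$
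*The lower bound holds already for affine problems whose constraints are facets of the simplex.*

*Proof.* Take $\nu=M=1$, and put
$$\kappa=\sqrt{\Upsilon^2-1}=\cot\pi\gamma,\qquad u_0=-\log(2\kappa).$$
Implied constants below depend only on $\Upsilon$. We have $\rho(s)-\kappa\sigma(s)=\rho(s)(1-\kappa e^s)$, and (2.5) gives
$$\int_{\mathbb R}e^{2\gamma s}\big(\rho(s)-\kappa\sigma(s)\big)\,ds=0.\tag{3.6}$$

*Step 1.* We show that every $\varepsilon$-chain of length $N\ge2$ satisfies
$$\sum_{|\xi|\ge\lambda}a_\xi^2=O\big((N\lambda)^{-2\gamma}\big)\qquad\forall\lambda>0.\tag{3.7}$$

Use the second sequence $b_\xi$ of Lemma 2.3. Multiply (2.1) and (2.2) by $\tau^{2\gamma-1}$ and integrate over $0<\tau\le\tau_0:=\lambda/(2\kappa)$. With
$$A_\xi=\int_0^{\tau_0}\frac{\xi^2\tau^{2\gamma-1}}{\tau^2+\xi^2}\,d\tau,\qquad B_\xi=\int_0^{\tau_0}\frac{|\xi|\tau^{2\gamma}}{\tau^2+\xi^2}\,d\tau,$$
we get, because $0<2\gamma<1$,
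$$\sum A_\xi a_\xi^2\le\sum B_\xi a_\xi b_\xi+O(N^{-2\gamma}),\qquad\sum A_\xi b_\xi^2\le\kappa^2\sum A_\xi a_\xi^2<\infty.$$
Combining these with
$$B_\xi a_\xi b_\xi\le\frac{A_\xi b_\xi^2}{2\kappa^2}+\frac{\kappa^2B_\xi^2a_\xi^2}{2A_\xi}$$
gives
$$\sum_\xi\Big(1-\frac{\kappa^2B_\xi^2}{A_\xi^2}\Big)A_\xi a_\xi^2\le O(N^{-2\gamma}).\tag{3.8}$$

The integrand in (3.6) changes sign once, from positive to negative. Its integral over any left half-line is therefore nonnegative. Substituting $\tau=|\xi|e^s$ shows that $\kappa B_\xi\le A_\xi$, so every term of (3.8) is nonnegative.

For $|\xi|\ge\lambda$ we have $\kappa\tau\le|\xi|/2$ throughout the range of integration. Hence
$$\kappa B_\xi\le\frac{A_\xi}2,\qquad A_\xi\ge\frac{\rho(u_0)\tau_0^{2\gamma}}{2\gamma}.$$
Keeping only these terms in (3.8) proves (3.7).

*Step 2.* We deduce the upper bound. Distinct points of the chain are at least $\varepsilon$ apart, so
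$$\varepsilon^2\le\operatorname{Av}\|\Delta_1x\|^2\le\sum_\xi\min\{\xi^2,4\}a_\xi^2=\int_0^22\lambda\sum_{|\xi|\ge\lambda}a_\xi^2\,d\lambda=O(N^{-2\gamma}).$$
Now apply Lemma 2.1.

*Step 3.* We construct the examples. Let $\log N>u_0$, and put
$$J=[u_0,\log N],\qquad p(u)=e^{\gamma u},\qquad D=\frac{\kappa}{1-2\gamma}.$$
Adding one real coordinate, define for $t=0,\dots,N$
$$y_t=ph_t\oplus N^{\gamma-1}t,\qquad f_t=(1+i\kappa)ph_t\oplus(N^{\gamma-1}t+DN^\gamma).$$
Condition (a) and the Lipschitz condition of Lemma 2.4 hold, since $\operatorname{Re}(1+i\kappa)=1$ and $|1+i\kappa|=\Upsilon$. Also $\|f_t\|=O(N^\gamma)$.

For $r\ge1$ and $v=\log r$, formula (2.6) gives
$$\langle f_t,y_{t+r}-y_t\rangle\ge\int_Je^{2\gamma u}(\kappa\sigma-\rho)(u-v)\,du+DN^{2\gamma-1}r.$$
By (3.6), this integral equals the integral of $e^{2\gamma u}(\rho-\kappa\sigma)(u-v)$ over the complement of $J$. Since $v\ge0$, the part $u<u_0$ is at least
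$$\frac{\rho(u_0)e^{2\gamma u_0}}{4\gamma}=:\varepsilon_0^2.$$
The part $u>\log N$ is at least
$$-\kappa r\int_{\log N}^\infty e^{(2\gamma-1)u}\,du=-DN^{2\gamma-1}r.$$
Thus Lemma 2.4(b) holds with $\varepsilon_0$, which is independent of $N$.

After normalization, Lemma 2.4(i) gives $e_{N-1}\ge cN^{-\gamma}$ for some $c>0$ depending only on $\Upsilon$. Finitely many remaining values of $n$ are covered because $e_n$ is nonincreasing. □

**Remark 3.1.** These results relate to earlier work as follows.

(i) Suppose $\Psi(x,y)=\langle\nabla\phi(x),y-x\rangle$. Then $\phi$ increases by at least $\nu\varepsilon^2/2$ at each step of a chain, and its oscillation on $C$ is at most $2M^2/\nu$. The greedy argument familiar from [3, 4] gives $e_n\le2M/(\nu\sqrt n)$. Theorem 3.2 shows that this order fails for affine operators with any prescribed ratio $\Upsilon/\nu>1$.

(ii) The closest precedent we know for Steps 1 and 2 of Theorem 3.2 is Feischl's quasi-orthogonality theorem [8]. It bounds sums of $N$ squared Galerkin increments by $O(N^{1-\delta})$, for some $\delta>0$, for uniformly inf-sup stable linear problems on nested subspaces. Here the operator may be nonlinear, the sets are convex, and the exponent is exact.

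(iii) The logarithm in Theorem 3.1 is related to the growth of triangular truncation [9]. The expression $\pi/(2\log n)$ is also the asymptotically optimal margin for half-intervals, found by Forster et al. [10]. Applying their bound directly to the sign pattern in Lemma 2.2 gives only $\varepsilon=O((\log N)^{-1/2})$.

(iv) The rates studied in [13] concern the weights in $W$-mapping iterations. Our bounds concern the exact solutions of truncated problems and do not depend on the solver.

**Remark 3.2.** No uniform rate is possible for the distance from $x_I$ to the solution of the full problem. In Lemma 2.4(i), take the real numbers $y_t=t/(2N)$ for $t<N$, $y_N=1$, $f_t=y_t+1$, and $\varepsilon^2=1/(2N)$. Then $M\le3$, while every proper subfamily has its solution at distance at least $1/2$ from the full solution $z_N$.

## 4 Applications and numerical examples

We first return to the algorithms of [1] and to constraint generation.

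**Theorem 4.1.** *Fix $\nu,M>0$ and $0<c<\pi/2<c'$. For all sufficiently small $\varepsilon>0$, the following hold.*

(i) *There is a $(\nu,M)$-problem satisfying the hypotheses of [1, Theorems 3.1 and 3.2] with the following property. If at most $\exp(cM/(\nu\varepsilon))$ of the mappings $T_j$ are kept, the solution $x$ of the truncated problem satisfies $\|x-T_jx\|>\varepsilon$ for some discarded $j$.*

(ii) *In any $(\nu,M)$-problem, start from $I=\emptyset$ and repeatedly add any index $j$ with $\operatorname{dist}(x_I,K_j)>\varepsilon$. The process stops after at most $\exp(c'M/(\nu\varepsilon))$ additions.*

*Proof.* For (i), use the example of Theorem 3.1 with $n=\lfloor\exp(cM/(\nu\varepsilon))\rfloor$ and apply Remark 2.1. There $\|x-T_jx\|=\operatorname{dist}(x,K_j)$. Part (ii) follows from Lemma 2.1 and (3.5). □

Part (i) applies to every method that returns the exact solution of a subfamily, even if it knows the whole family and may delete constraints.

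Next, let $j_1,j_2,\dots$ be independent indices with a common distribution, and let $z_k=x_{\{j_1,\dots,j_k\}}$. The mean violation of a fresh constraint, averaged over sample sizes, is
$$R_n=\frac1n\sum_{k=0}^{n-1}\mathbf E\operatorname{dist}(z_k,K_{j_{k+1}}).$$

**Theorem 4.2.** *The supremum of $R_n$ over all $(\nu,M)$-problems and all distributions is $(\pi/2+o(1))M/(\nu\log n)$.*

*Proof.* Normalize, fix $c'>\pi/2$, and let $N=\lceil n/\log^2n\rceil$. By Lemma 2.1 and (3.5), for large $n$ fewer than $N$ of the distances exceed $c'/\log N$ on any sample path. Each distance is at most $2$. Hence
$$R_n\le\frac{c'}{\log N}+\frac{2N}n=\frac{c'+o(1)}{\log n}.$$

For the lower bound, take $N=\lceil n\log n\rceil$. Apply Lemma 2.4(ii) to the vectors from Step 3 of Theorem 3.1, and sample uniformly. Each $j_{k+1}$ is new with probability at least $1-n/N=1-o(1)$. In that event the normalized distance is at least $(\pi/2-o(1))/((1+3\delta)\log N)$. Let $\delta\to0$. □

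**Example 4.1.** A single countable family exhibits the exponent of Theorem 3.2. Fix $\Upsilon>1$. For $m\ge m_0\ge2$, with $m_0$ large, let $(C_m,F_m)$ be the normalized example with $2^m$ facets, translated so that $0\in C_m$. In the Hilbert direct sum, put
$$C=\prod_{m\ge m_0}m^{-1}C_m,\qquad F(x)=\big(m^{-1}F_m(mx_m)\big)_m.$$
Each constraint restricts one component to one of its prescribed facets.

The set $C$ is compact, and $F$ is $1$-strongly monotone, $\Upsilon$-Lipschitz, and bounded by $1$. The hypotheses of [1] hold as in Remark 2.1. Solutions split by components, and $n<2^m$ constraints must omit a facet in component $m$. Taking the least such $m\ge m_0$ gives, for some $c>0$,
$$e_n\ge\frac{c\,n^{-\gamma}}{\log n}\qquad\forall n\ge2.$$

**Example 4.2.** By Theorem 3.2, the worst-case number of constraints needed for tolerance $\varepsilon$ has order $\varepsilon^{-1/\gamma}$. Some values of the exponent are:

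| $\Upsilon/\nu$ | $\sqrt2$ | $2$ | $3$ | $10$ |
|---|---|---|---|---|
| $1/\gamma$ | $4$ | $6$ | $9.24\ldots$ | $31.36\ldots$ |

The numerical example in [1] has the ratio $3$. For gradient operators, Remark 3.1(i) gives the bound $O(\varepsilon^{-2})$ at every ratio.

## 5 Conclusions

Under (A1) and (A2), the countable family in the bilevel problem of [1] can be reduced, up to a feasibility tolerance, to a subfamily whose size is independent of the dimension. The worst-case error with $n$ constraints is asymptotic to $\pi M/(2\nu\log n)$. For Lipschitz mixed variational inequalities in this class with $\Upsilon>\nu$, it has exact order $n^{-\arcsin(\nu/\Upsilon)/\pi}$. Adding arbitrary violated constraints achieves both rates.

The lower bounds concern exact solutions of truncated problems, not intermediate iterates. The lower bound of Theorem 3.2 applies to the full class defined by $(\Psi_2)$, but we have proved the matching upper bound only for mixed variational inequalities.

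## References

1. He, L., Cui, Y.L., Ceng, L.C., Zhao, T.Y., Wang, D.Q., Hu, H.Y.: Strong convergence for monotone bilevel equilibria with constraints of variational inequalities and fixed points using subgradient extragradient implicit rule. J. Inequal. Appl. **2021**, 146 (2021)
2. Anh, P.N., An, L.T.H.: New subgradient extragradient methods for solving monotone bilevel equilibrium problems. Optimization **68**, 2097–2122 (2019)
3. Adiprasito, K., Bárány, I., Mustafa, N.H., Terpai, T.: Theorems of Carathéodory, Helly, and Tverberg without dimension. Discrete Comput. Geom. **64**, 233–258 (2020)
4. Bădoiu, M., Clarkson, K.L.: Optimal core-sets for balls. Comput. Geom. **40**, 14–22 (2008)
5. Ivanov, G., Kadets, V.: Optimality of no-dimensional bounds in Banach spaces. arXiv:2607.04093
6. Burachik, R.S., Lopes, J.O., Svaiter, B.F.: An outer approximation method for the variational inequality problem. SIAM J. Control Optim. **43**, 2071–2088 (2005)
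7. Paccagnan, D., Campi, M.C.: The scenario approach meets uncertain game theory and variational inequalities. In: Proc. 58th IEEE Conference on Decision and Control (2019)
8. Feischl, M.: Inf-sup stability implies quasi-orthogonality. Math. Comp. **91**, 2059–2094 (2022)
9. Kwapień, S., Pełczyński, A.: The main triangle projection in matrix spaces and its applications. Studia Math. **34**, 43–68 (1970)
10. Forster, J., Schmitt, N., Simon, H.U., Suttorp, T.: Estimating the optimal margins of embeddings in Euclidean half spaces. Mach. Learn. **51**, 263–281 (2003)
11. von Neumann, J., Schoenberg, I.J.: Fourier integrals and metric geometry. Trans. Am. Math. Soc. **50**, 226–251 (1941)
12. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123–145 (1994)
13. Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems. Preprint, arXiv:2612.42517
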